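# Partial Hard Thresholding: The Sample Cost of Freedom under Heavy-Tailed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial hard thresholding algorithm PHT($r$) exchanges at most $r$ support indices per iteration. A larger $r$ saves iterations, and we ask how many measurements it costs. We answer this for i.i.d. symmetric designs with Weibull-type tails of exponent $\alpha\le1$, such as the Laplace law, or power tails of index $\nu>4$, such as Student laws. The sparsity $s$ is $o(d)$ and exceeds, respectively, a power of $\log d$ or a power of $d$. Run with sparsity $s$ and the best constant step size, PHT($r$) robustly recovers all $s$-sparse signals from every initialization if and only if the number $n$ of measurements is at least of order

$$s\log\frac ds+r\log^{2/\alpha}\frac dr,\qquad\text{respectively}\qquad s\log\frac ds+r\Big(\frac dr\Big)^{2/\nu}.$$

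When $s=o(n)$, the second term is needed even without noise. It is also needed from the zero initialization if the step size is bounded away from zero. On these designs, orthogonal matching pursuit with replacement ($r=1$) is therefore sample-optimal, and hard thresholding pursuit ($r=s$) is not.

## 1 Introduction

We study the recovery of an $s$-sparse signal $\bar x\in\mathbb R^d$ from $y=A\bar x+e\in\mathbb R^n$. Jain, Tewari and Dhillon [8] placed two greedy methods for this task in one family, partial hard thresholding. Its freedom parameter $r$ limits the number of indices that may enter the support in one iteration. The choice $r=1$ gives orthogonal matching pursuit with replacement (OMPR), and $r=s$ gives hard thresholding pursuit (HTP) [5].

Existing analyses point in different directions on whether freedom helps recovery. Shen and Li [13] prove support recovery when a restricted condition number is below $1+1/(\sqrt2+\sqrt{s-r+2})$, a threshold that increases with $r$. The restricted isometry condition in [8] instead becomes more demanding as $r$ grows. Its authors saw no such degradation in Gaussian experiments and suggested that it might be an artifact of their proof. For Gaussian matrices, $O(s\log(d/s))$ measurements indeed suffice for every $r$.

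Heavier tails provide a sharper test. For Laplace entries, the restricted isometry property requires order $s\log^2(d/s)$ rows, because the large entries of a single row inflate the upper restricted eigenvalue [1]. Basis pursuit nevertheless succeeds with order $s\log(d/s)$ rows [4, 10], as does a modified thresholding iteration of Foucart and Lecué [6]. So the failure of restricted isometry does not imply that a given algorithm fails.

The failure examples for thresholding methods in [2, 9, 11] use a designed objective or adversarially inserted rows. We are not aware of a published result that separates members of the PHT family on an i.i.d. design.

### 1.1 Contribution

For the two tail classes in Section 2, we determine the order of the sample complexity of PHT($r$), run with sparsity $s$, for every $1\le r\le s$. It is the usual $s\log(d/s)$ plus the typical energy of the $r$ largest entries in one unnormalized row of the design.

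The upper bound combines the descent argument of [8] with estimates of the two restricted eigenvalues at different sparsity levels. The main contribution is the lower bound. Since PHT($r$) solves a least-squares problem at each iteration, it cannot diverge, and in the noiseless case the true signal is always a fixed point. For step sizes near one, there may be no false fixed point either. We construct signals for which the support keeps moving forever without reaching the true one.

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The indicator of a set $T$ is $\mathbf 1_T$, and $\mathbf 1_i$ is the $i$-th basis vector. A subscript $T$ restricts a vector to $T$, selects columns of a rectangular matrix, or selects a principal submatrix of a symmetric one.

Let $F(x)=\frac12\|Ax-y\|^2$, and let $\nabla_kF$ retain the $k$ largest entries of its gradient. The smallest nonzero magnitude in $\bar x$ is $\bar x_{\min}$. The minimum and maximum of $\|Av\|^2$ over $k$-sparse unit vectors are $\rho_k^-$ and $\rho_k^+$. Unless stated otherwise, the constants $c,C>0$ depend only on the law of the entries.

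## 2 Main Results

PHT($r$) starts from a set $S^0$ of at most $s$ indices and the minimizer $x^0$ of $F$ on it. The zero initialization is $S^0=\emptyset$. With ties broken by any fixed rule, it iterates

$$
\begin{aligned}
z^t&=x^{t-1}-\eta\nabla F(x^{t-1}),\\
J^t&=S^{t-1}\cup\{\text{the $r$ indices outside $S^{t-1}$ with largest }|z^t_j|\},\\
S^t&=\{\text{the $\min(s,|J^t|)$ indices in $J^t$ with largest }|z_j^t|\},\\
x^t&=\arg\min_{\operatorname{supp}(x)\subset S^t}F(x).
\end{aligned}
$$

**Standing assumptions.** We have $A=n^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent copies of a symmetric variable $\xi$ with a density and unit variance. The parameters satisfy $d\to\infty$, $1\le r\le s=o(d)$ and $n\le d$. "With high probability" means with probability tending to one. For some $b>0$, one of the following holds, with $\sim$ referring to $t\to\infty$.

* **(T1)** $-\log\mathbb P(|\xi|>t)\sim(t/b)^\alpha$ with $0<\alpha\le1$, and $s\ge\log^{1+2/\alpha}d$. We put $Q(k)=b\log^{1/\alpha}(d/k)$.
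* **(T2)** $\mathbb P(|\xi|>t)\sim(b/t)^\nu$ with $\nu>4$, and $s\ge d^{\gamma}$ for a fixed $\gamma>2/(\nu-2)$. We put $Q(k)=b(d/k)^{1/\nu}$.

In both cases, $Q(k)$ is the typical size of the $k$-th largest among $d$ copies of $|\xi|$.

**Theorem 1.** *Suppose $n\ge C\big(s\log(d/s)+rQ(r)^2\big)$ and $\eta=3/4$. With high probability, for every $s$-sparse $\bar x$, every $e$ and every $S^0$,*

$$\|x^t-\bar x\|\le2\exp\Big(-\frac{rt}{1000s}\Big)\|y\|+13\min\{\|e\|,\|\nabla_{2s}F(\bar x)\|\}.\tag{1}$$

*In particular, if $\bar x_{\min}\ge14\|\nabla_{2s}F(\bar x)\|$, then $\operatorname{supp}(\bar x)\subset S^t$ for all $t>1000(s/r)\log(28\|y\|/\bar x_{\min})$.*

We say that a run *fails* if $\operatorname{supp}(\bar x)\not\subset S^t$ for every $t$. The next theorem shows that tuning the step size cannot remove the term $rQ(r)^2$, even with full knowledge of $A$.

**Theorem 2.** *Suppose $s=o(n)$ and $n\le c\,rQ(r)^2$. With high probability, for every $\eta>0$ there are an $s$-sparse signal and an initial support for which PHT($r$) fails with $e=0$.*

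If the step size is bounded away from zero, we can also treat adaptive steps and prescribed initializations.

**Theorem 3.** *Fix $0<\eta_0<\eta_1<\infty$. There is $c'>0$, depending on these numbers and on the law of $\xi$, such that the following hold when $s=o(n)$, $n\le c'rQ(r)^2$ and $e=0$.*

1. *With high probability, one $s$-sparse signal and one initial support make PHT($r$) fail for every sequence of step sizes in $[\eta_0,\eta_1]$, however it is chosen.*
2. *Let $\eta\ge\eta_0$ and $S^0$ be non-random, for example $\eta=1$ and $S^0=\emptyset$. With high probability, PHT($r$) fails on some $s$-sparse signal.*

Call PHT($r$) *robust* on $A$ if $\limsup_t\|x^t-\bar x\|\le13\|e\|$ for all $s$-sparse $\bar x$, all $e$ and all $S^0$.

**Corollary 4.** *Let $n^*(r)=s\log(d/s)+rQ(r)^2$. If $n\ge Cn^*(r)$, then with high probability PHT($r$) is robust with $\eta=3/4$. If $n\le cn^*(r)$, then with high probability no constant step size makes it robust.*

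The resulting orders are as follows.

| Tail | OMPR | HTP | Largest $r$ with $n^*(r)\asymp s\log(d/s)$ |
|---|---|---|---|
| (T1) | $s\log(d/s)$ | $s\log^{2/\alpha}(d/s)$ | $s/\log^{2/\alpha-1}(d/s)$ |
| (T2) | $s\log(d/s)$ | $s(d/s)^{2/\nu}$ | $(s\log(d/s))^{\nu/(\nu-2)}d^{-2/(\nu-2)}$ |

For Student entries with ten degrees of freedom and $s=\sqrt d$, OMPR needs order $\sqrt d\log d$ measurements, while HTP needs order $d^{3/5}$.

## 3 Proof Sketch

We outline the lower bounds, so $s=o(n)$ and $e=0$. Fix an integer $q\ge1$ and a constant $K\ge1$, and assume

$$n\le\frac{rQ(r)^2}{2K(q+1)}.\tag{2}$$

Let $m$ be the smallest positive even integer with $mQ(m)^2\ge Kn$. Let $m'$ be either $m$ or $(q+1)m$. Put $\ell=\log(d/m)$ and $Q_*=\sqrt{Kn/m}$. Since $Q$ is decreasing and $Q(1)^2=o(n)$, we have

$$m\to\infty,\qquad m'\le r,\qquad\ell\to\infty,\qquad Q_*\sim Q(m),\qquad m\ell=o(n).\tag{3}$$

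We first make the signal very large on $L=[s-m']$, which leaves only $m'$ positions in play. Let $\Pi$ project onto the orthogonal complement of the range of $A_L$, and set $H=A_{L^c}^\top\Pi A_{L^c}$.

**Lemma 5.** *Almost surely, the following holds for every $u$ supported outside $L$, every $\eta_1<\infty$ and all sufficiently large $\Lambda_0$. On the signal $\Lambda_0\mathbf 1_L+u$, PHT($r$) with any $\eta\le\eta_1$ maps each support $L\cup D$ with $D\subset L^c$, $|D|\le m'$, to $L\cup D'$. Here $D'$ indexes $m'$ largest entries, in magnitude, of*

$$z=x+\eta H(u-x),\qquad x=\arg\min_{\operatorname{supp}(x)\subset D}(u-x)^\top H(u-x).\tag{4}$$

Next we isolate the first $q$ rows. For $j\notin L$, let $p_j=(\xi_{1j},\dots,\xi_{qj})^\top/Q_*$, and let $P=(p_{ij})$ have these columns.

**Lemma 6.** *If $\delta\to0$ slowly enough, then with high probability*

$$H=(1-\delta)I+\frac KmP^\top P+R,$$

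*where the following hold uniformly over sets $W$ with $|W|\le3m'$.*

1. *$R_W\succeq0$, $\|P_W\|^2=O(m)$, and $\|R_W\|\le O((|W|/m)^{1/4})+o(1)$.*
2. *If $W$ lies in a prescribed set of $O(m)$ indices determined by $P$, then $\|R_W\|=o(1)$.*
3. *Under (T1), fix $t\in(0,1]$. If $\|p_j\|_\infty\ge1-t$ on $W$, then $\|R_W\|\le CKt^2|W|/m+o(1)$.*

For small steps, an extremal argument produces a false fixed point of (4). For larger steps, we choose $u$ so that the special rows carry most of the residual. The algorithm fills its free positions with columns that are large in the dominant row. Least squares then removes most of the residual in that row, another row becomes dominant, and the new columns are discarded.

Under (T2), two rows suffice. Under (T1), many columns are large in two rows at once, and a few of them might enter at each iteration and accumulate. We therefore force the dominant row to rotate through $q$ positions, with $q$ so large that essentially no wrong column survives a full rotation.

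## 4 Conclusion and Future Work

For the designs considered here, freedom has a sample cost, and Corollary 4 gives its order. The lower bounds concern uniform recovery, so the bad signal depends on $A$. They also assume that the algorithm uses sparsity exactly $s$. We leave open a relaxed sparsity parameter, the exponents $1<\alpha<2$, and the zero initialization with step sizes tending to zero.

## A Proof for Section 2

In the lower bounds, all $o(\cdot)$ terms are uniform over the sets $D$ on one event of high probability. They are therefore uniform over time. Constants in $O(\cdot)$ may depend on every fixed parameter except the tolerance $\varepsilon$, which is chosen last.

For sparse $v$, write $\|v\|_R=(v^\top Rv)^{1/2}$. Lemma 6 and the Cauchy–Schwarz inequality give

$$\|(Rv)_W\|\le\|R_W\|^{1/2}\|v\|_R\qquad\text{if }|W\cup\operatorname{supp}(v)|\le3m'.\tag{5}$$

We begin with the two lemmas of Section 3.

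*Proof of Lemma 5.* Almost surely, every $s$ columns of $A$ are independent. Eliminating the coefficients on $L$ from the least-squares problem shows that the entries of $z^t$ outside $L$ are given by (4). They do not depend on $\Lambda_0$. The entries on $L$ equal $\Lambda_0$ plus a term independent of $\Lambda_0$. There are finitely many $D$, so $L$ is always retained when $\Lambda_0$ is large. Since $m'\le r$, the restriction to $J^t$ does not affect the choice of the other $m'$ indices. ∎

*Proof of Lemma 6.* Let $A^\circ$ consist of the last $n-q$ rows of $A_{L^c}$. Then

$$R=(A^\circ)^\top A^\circ-(1-\delta)I-A_{L^c}^\top(I-\Pi)A_{L^c}.$$

We first show that the last term is $o(1)$ on all sets $W$. By Lemma 13(2), $\|(I-\Pi)a\|\le2\|A_L^\top a\|$ for every $a$. Condition on $A_{L^c}$. By (3), the ranges of the matrices $A_W$ form $\exp(o(n))$ subspaces of dimension $o(n)$.

Split the entries of $\sqrt nA_L$ at a level $M\to\infty$. The large entries contribute operator norm $o(1)$ to $A_L$, by (13) below. For the bounded part, apply Hoeffding's inequality on $1/4$-nets of the unit spheres of these subspaces and of $\mathbb R^L$. There are $\exp(o(n))$ pairs of net points. If $M$ grows slowly enough, it follows that $\|A_L^\top a\|=o(1)\|a\|$ uniformly on the subspaces. Finally, $\|A_W\|=O(1)$ by Lemma 13(4). This proves the claim, and also gives $\|P_W\|^2=O(m)$.

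Lemma 13(1), applied to $A^\circ$, now gives $R_W\succeq0$ when $\delta\to0$ slowly. For fixed $\beta$, the ratio $\beta mQ(\beta m)^2/n$ tends to $K\beta$ under (T1) and to $K\beta^{1-2/\nu}$ under (T2). Lemma 13(4) thus gives $\|R_W\|\le O(\beta^{1/4})+o(1)$ for $|W|\le\beta m$. Taking increasingly fine finite grids of $\beta$ proves part 1. Part 2 is Lemma 13(2), conditionally on $P$.

For part 3, the expected number of $j$ with $\|p_j\|_\infty\ge1-t$ is at most

$$qd\exp\big(-((1-t)^\alpha-o(1))\ell\big)\le m\exp\big((t+o(1))\ell\big).$$

Condition on $P$, and apply Lemma 13(3) to these columns of $A^\circ$, with $k=\lceil\beta m\rceil$ and $h=2t\ell$. This gives $\|R_W\|\le CK\beta t^{2/\alpha}+o(1)$ for $|W|\le\beta m$. We finish by using $t^{2/\alpha}\le t^2$ and grids of $\beta$ as before. ∎

### A.1 Proof of Theorem 1

*Proof.* Parts 1 and 4 of Lemma 13 give $\rho_{2s}^-\ge0.9$ and $\rho_{2r}^+\le1.2$ with high probability. Lemma 7 then yields (1). Under the stated conditions on $\bar x_{\min}$ and $t$, the right side of (1) is smaller than $\bar x_{\min}$, so no true index is missing. ∎

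The next lemma adapts the argument behind [8, Theorems 4 and 5].

**Lemma 7.** *If $\rho_{2s}^-\ge0.9$, $\rho_{2r}^+\le1.2$ and $\eta=3/4$, then (1) holds.*

*Proof.* Write $x=x^{t-1}$, $g=-\nabla F(x)$, $v=\bar x-x$ and $S=\operatorname{supp}(\bar x)$. Let $N=S^t\setminus S^{t-1}$, $O=S^{t-1}\setminus S^t$ and $M=S\setminus S^{t-1}$. The vector $g$ vanishes on $S^{t-1}$. Thresholding gives $|O|\le|N|\le r$ and $\|x_O\|\le\eta\|g_N\|$. Comparing $x^t$ with $x-x_O+\eta g_N$, we obtain

$$2F(x^t)\le2F(x)-2\eta(1-\eta\rho_{2r}^+)\|g_N\|^2\le2F(x)-0.15\|g_N\|^2.\tag{6}$$

If $|N|=r$, then $\|g_M\|^2\le(s/r)\|g_N\|^2$. If $|N|<r$, a candidate was rejected. In that case $|S^t|=s$, and every entry of $\eta g_{M\setminus N}$ is at most every entry of $z^t_{S^t}$ in magnitude. Since $|M\setminus N|\le|S^t\setminus S|$,

$$\eta^2\|g_{M\setminus N}\|^2\le\|x_{S^{t-1}\setminus S}\|^2+\eta^2\|g_{N\setminus S}\|^2.$$

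In both cases, $\|g_M\|\le\sqrt{s/r}\,\|g_N\|+\eta^{-1}\|x_{S^{t-1}\setminus S}\|$.

Let $\zeta$ be the maximum of $|\langle e,Aa\rangle|/\|Aa\|$ over nonzero $2s$-sparse $a$. Then $\zeta\le\min\{\|e\|,\|\nabla_{2s}F(\bar x)\|/\sqrt{0.9}\}$. Using $2\|x_{S^{t-1}\setminus S}\|\|\bar x_M\|\le\|v\|^2$, we get

$$\|Av\|^2-\zeta\|Av\|\le\langle g,v\rangle=\langle g_M,\bar x_M\rangle\le\sqrt{\frac s{0.9r}}\,\|g_N\|\|Av\|+\frac34\|Av\|^2.$$

Put $\Delta_t^2=2F(x^t)-2F(\bar x)+\zeta^2$. Then $\big|\Delta_{t-1}-\|Av\|\big|\le\zeta$ and $\Delta_0\le\|y\|$. If $\Delta_{t-1}>10\zeta$, the last display gives $\|g_N\|^2\ge0.9(r/s)\Delta_{t-1}^2/64$. By (6), this implies $\Delta_t^2\le(1-r/(500s))\Delta_{t-1}^2$.

As $\Delta_t$ never increases, $\Delta_t\le\max\{10\zeta,\exp(-rt/(1000s))\|y\|\}$. Finally, $\|x^t-\bar x\|\le(\Delta_t+\zeta)/\sqrt{0.9}$. ∎

### A.2 Proof of Theorem 2

*Proof.* Use Lemma 8 for $\eta\le1/16$, and Lemma 9 with $D_0=\emptyset$ for the intervals $[1/16,3]$ and $[3,\infty)$. Choose $c$ so that (2) holds for all three choices of $(q,K)$. Lemma 5 transfers each failure to PHT($r$). ∎

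**Lemma 8.** *Take $q=K=1$ and $m'=m$. With high probability, there are an $m$-sparse $u$ and a set $D\not\supset\operatorname{supp}(u)$ that is fixed by (4) for every $\eta\le1/16$.*

*Proof.* Here the $p_j$ are scalars. Let $D_*$ index the $m$ largest values $|p_j|$, and let $U$ index the next $m$. Put $u_j=\operatorname{sign}(p_j)$ on $U$ and $u_j=0$ elsewhere. By Lemma 14, $|p_j|\le1+o(1)$ on $U$, and

$$\|p_{D_*}\|^2/m\to\kappa,\qquad\langle p,u\rangle/m\to\bar p.$$

Under (T1), $\kappa=\bar p=1$. Under (T2), $\kappa=\nu/(\nu-2)$ and $\bar p=\int_1^2x^{-1/\nu}dx\ge1.5^{-1/4}$. Thus $\kappa\in[1,2]$, $\bar p\in[0.9,1]$, and $a:=\bar p/(1+\kappa)\in[0.3,0.5]$. Set $\Gamma=1+a\bar p\le1.5$.

Let $f(D)$ be the minimum in (4). Testing $x=ap_{D_*}$ and using Lemma 6(2) gives $f(D_*)\le\Gamma m+o(m)$. For any $m$-set $D$, use $R\succeq0$ on sparse vectors and $\langle p,v\rangle^2/m\ge2a\langle p,v\rangle-a^2m$, with $v=u-x$. Minimizing separately over each $v_j$, $j\in D$, gives

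$$
\begin{aligned}
f(D)&\ge\sum_{j\in U\setminus D}(1+2a|p_j|)-a^2\|p_D\|^2-a^2m-o(m)\\
&\ge\Gamma m-(1+2a)|U\cap D|-o(m).
\end{aligned}
$$

Put $\chi=1.002+2a$. Then

$$\Gamma^2-\chi=a\big(a\bar p^2-2(1-\bar p)\big)-0.002\ge0.01.$$

Choose an $m$-set $D$ minimizing $f(D)+\chi|U\cap D|$. The bounds above imply $|U\cap D|=o(m)$ and $f(D)=\Gamma m+o(m)$. Let $x$ be its least-squares solution and $g=H(u-x)$. As $f(D)=\langle g,u\rangle$, we have $\|g\|_\infty\ge\Gamma-o(1)$.

Let $i\notin D$ maximize $|g_i|$, and let $j\in D$. By the choice of $D$, exchanging $j$ for $i$ lowers $f$ by at most $\chi$. Test the vector $x+g_i\mathbf 1_i-x_j\mathbf 1_j$, and use $\rho_2^+\le1+o(1)$ from Lemma 13(4). This gives

$$2g_i^2-(1+o(1))(g_i^2+x_j^2)\le\chi.$$

Hence $x_j^2/g_i^2\ge1-\chi/\Gamma^2-o(1)\ge1/225-o(1)$. So $\min_{j\in D}|x_j|>\|g\|_\infty/16$, and $D$ is fixed. ∎

Call a set $D$ *neutral* if $|D|\le m'$ and $\sum_{j\in D}\|p_j\|^2\le m/Q_*$.

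**Lemma 9.** *Let $\mathcal I$ be a compact subinterval of $(0,\infty)$, or let $\mathcal I=[3,\infty)$. There are choices of $q$, $K$ and $m'$ such that, with high probability, some $m'$-sparse $u$ has the following property. From any neutral $D_0$, and with any step sizes in $\mathcal I$, the iterates $D_t$ of (4) never contain $U=\operatorname{supp}(u)$.*

We first record some identities. For a set $D$ with least-squares solution $x$, put

$$v=u-x,\qquad\varphi=\frac KmPv,\qquad w=(1-\delta)u+P^\top\varphi+Rv.$$

The vector $Hv=w-(1-\delta)x$ vanishes on $D$. Therefore

$$z_j=\frac{w_j}{1-\delta}\quad(j\in D),\qquad z_j=\eta w_j\quad(j\notin D),\tag{7}$$

$$(1-\delta)v_D=-P_D^\top\varphi-(Rv)_D.\tag{8}$$

**Lemma 10.** *Suppose $U$ is determined by $P$, $|U|=m'$, $\|u\|_\infty=O(1)$, and $\|p_j\|$ is bounded away from zero on $U$. For every $|D|\le m'$, we have $\|v\|=O(\sqrt m)$, $\|\varphi\|=O(1)$ and*

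$$\Big(I+\frac KmP_DP_D^\top\Big)\varphi=\frac KmPu_{U\setminus D}+O\Big(\frac{\|v\|_R}{\sqrt m}\Big)+o(1).\tag{9}$$

*If $D$ is neutral, then $|D\cap U|=o(m)$, $\|v\|_R=o(\sqrt m)$ and $\varphi=(K/m)Pu+o(1)$.*

*Proof.* Optimality of $x$ gives $(1-\delta)\|v\|^2+(m/K)\|\varphi\|^2\le u^\top Hu=O(m)$. To obtain (9), multiply (8) by $(K/m)P_D$ and use (5).

For neutral $D$, the lower bound on $\|p_j\|$ gives $|D\cap U|=o(m)$. Also $\|P_D\|=o(\sqrt m)$, and $\|u\|_R=o(\sqrt m)$ by Lemma 6(2). Thus $\|(Hu)_D\|=o(\sqrt m)$, and $x=H_D^{-1}(Hu)_D$ has norm $o(\sqrt m)$. The remaining claims follow. ∎

*Proof of Lemma 9 under (T2).* Let $\eta_0=\min(1,\min\mathcal I)$ and $\mu=\eta_0/10$. Take $q=2$, $m'=m$, then $K$ large, then $\varepsilon$ small.

Put $t_1=\mu/(4\sqrt K)$ and $t_2=\mu/4$. By Lemma 14, there are disjoint sets $U_1,U_2$ of size $m/2$ such that, on $U_i$, we have $p_{ij}\in[t_i,2t_i]$ and the other coordinate of $p_j$ is $o(1)$. Let $u=\mathbf 1_{U_1\cup U_2}$ and $\psi=(K/m)Pu$. Up to $o(1)$,

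$$\psi_1\in[\mu\sqrt K/8,\ \mu\sqrt K/4],\qquad\psi_2\in[\mu K/8,\ \mu K/4].$$

Call $D$ *trapped* if $\|v\|_R\le\varepsilon\sqrt m$ and, for some ordering $(i,i')$ of $\{1,2\}$,

$$h:=|\varphi_i|\ge\frac{\mu\sqrt K}{10},\qquad|\varphi_{i'}|\le\frac{10h}{\mu^2\sqrt K}.$$

Neutral sets are trapped by Lemma 10. We show that the successor $D'$ of a trapped set is trapped and does not contain $U$.

Let $X=\{j:|(Rv)_j|>1\}$. Applying (5) to subsets of $X$ of size at most $m$ gives $|X|=O(\varepsilon^2m)$. By Lemma 14, at least $m$ indices outside $D\cup X$ have $|p_{ij}|\ge1/2$ and $|p_{i'j}|\le1$. For large $K$, these satisfy $|w_j|\ge0.4h$. By (7), every $j\in D'$ therefore has $|w_j|\ge3.5\mu h$.

Outside $X$, we have $|w_j|\le2+h|p_{ij}|+|\varphi_{i'}p_{i'j}|$. Put $T=\mu^3\sqrt K/10$. It follows that

$$D'\subset Z\cup Z'\cup X,\qquad Z=\{j:|p_{ij}|\ge\mu\},\qquad Z'=\{j:|p_{i'j}|\ge T\}.$$

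Thus $B=D'\setminus(Z\cup Z')$ has size $O(\varepsilon^2m)$. It contains $D'\cap U$, so $D'\not\supset U$.

Let $v',\varphi'$ correspond to $D'$. Since $\|p_j\|=O(1)$ on $B$, (8) gives $\|v'_B\|=O(\varepsilon\sqrt m+\|v'\|_R)$. Apply Lemma 6(1) on $B$ and Lemma 6(2) on $U\cup Z\cup Z'$. We get

$$\|v'\|_R\le O(\varepsilon^{1/4})\|v'_B\|+o(\sqrt m).$$

For small $\varepsilon$, these two bounds imply $\|v'\|_R\le\varepsilon\sqrt m$.

Finally, let $\Sigma=(K/m)P_{D'}P_{D'}^\top$. We have $|Z'|+|B|\le m/2$, so Lemma 14 gives

$$\Sigma_{ii}\ge K\mu^2/2,\qquad\Sigma_{i'i'}\le2KT^{2-\nu}+O(\varepsilon^2),\qquad\Sigma_{12}=O(\varepsilon^2).$$

The last bound uses Cauchy–Schwarz on $Z$ and on $Z'$. Since $\nu>4$, $KT^{2-\nu}\to0$ as $K\to\infty$, so we can arrange $\Sigma_{i'i'}\le0.1$. By (9), $\varphi'_k=\psi_k/(1+\Sigma_{kk})+O(\varepsilon)$ for $k=1,2$. Hence $|\varphi'_{i'}|\ge\mu\sqrt K/10$ and $|\varphi'_i|\le1/\mu$. So $D'$ is trapped, with the two rows exchanged. ∎

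*Proof of Lemma 9 under (T1).* First let $\mathcal I\subset[\eta_0,\eta_1]$, where $\eta_0\le1\le\eta_1$. Set

$$\mu=\eta_0/20,\qquad\lambda=\mu/4,\qquad q=\lceil4/\eta_0\rceil,\qquad m'=(q+1)m.$$

**Step 1: a rotation in $\mathbb R^q$.** Let $a_i=\lambda^i\mathbf 1_{[i]}$ for $i<q$, and $a_q=\lambda^q\mathbf 1_q$. Their Gram matrix $G$ is positive definite with trace below one. Hence

$$G^{-1}-I=K\sum_{k=1}^qf_kf_k^\top,$$

where the $f_k$ are the nonzero columns of $K^{-1/2}(G^{-1}-I)^{1/2}$. Put $\theta_0=\min(\mu,2^{-1/\alpha})$ and $\theta=\theta_0(\mathbf 1_q+\lambda\mathbf 1_{q-1})$. Define

$$\varphi^0=K\theta,\qquad\varphi^i=K\big(G^{-1}+K\mathbf 1_i\mathbf 1_i^\top\big)^{-1}\theta\quad(i\in[q]).$$

Note that $\sum_k\theta_ka_k=\theta_0\lambda^q\mathbf 1_{[q]}$. By the Sherman–Morrison formula, as $K\to\infty$, the ratio $\varphi_k^i/(K\theta_0\lambda^q)$ tends to the inner product of $a_k$ with the component of $\mathbf 1_{[q]}$ orthogonal to $a_i$.

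* For $i<q$, this limit is $0$ if $k\le i$, is $(k-i)\lambda^k$ if $i<k<q$, and is $\lambda^q$ if $k=q$.
* For $i=q$, it is $k\lambda^k$ if $k<q$, and $0$ if $k=q$.

Define $\pi(0)=q$, $\pi(q)=1$, and $\pi(i)=i+1$ otherwise. Fix $K$ so large that, for every $i$, coordinate $\pi(i)$ of $\varphi^i$ is at least $2/\mu$, and all other coordinates are at most $2\mu/3$ times as large in magnitude. Also require $\|f_k\|_\infty\le\min(\mu,q^{-1/\alpha})$.

By Lemma 14, there are disjoint $m$-sets $U_0,V_1,\dots,V_q$ with $p_j=\theta+o(1)$ on $U_0$ and $p_j=f_k+o(1)$ on $V_k$. Put $V=\bigcup_kV_k$. Let $u=1$ on $U_0$, let $u=\Lambda$ on half of each $V_k$ and $u=-\Lambda$ on the other half, and let $u=0$ elsewhere. The constant $\Lambda$ is large in terms of $\eta_0,\eta_1$ and the $\varphi^i$. Then $Pu/m=\theta+o(1)$. Finally, let $\varepsilon$ be a sufficiently small power of $1/2$.

**Step 2: types.** Call $j$ *regular* if $\|p_j\|_1\le1+\delta$. Let $Z_i$ consist of the regular $j$ with $|p_{ij}|\ge1-\varepsilon$. These sets are disjoint from $U$.

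A neutral set has *type* $0$. An $m'$-set $D$ has *type* $i\in[q]$ if

$$|V\setminus D|\le\varepsilon^2m,\qquad|D\setminus(V\cup Z_i)|\le\varepsilon^2m.$$

No set of any type contains $U_0$. We claim that a set of type $i$ satisfies

$$\|v\|_R=O(\varepsilon\sqrt m),\qquad\varphi=\varphi^i+O(\varepsilon).\tag{10}$$

For $i=0$, this is Lemma 10. For $i\ge1$, split $U\cup D$ into $U$, $D\cap Z_i$ and the remainder. Apply Lemma 6(2) to the first part, and Lemma 6(3) with $t=\varepsilon$ and $t=1$ to the other two. This gives the first bound.

Irregular indices carry total energy $o(m)$ by Lemma 14, and $|D\cap Z_i|=m+O(\varepsilon^2m)$. Consequently,

$$I+\frac KmP_DP_D^\top=G^{-1}+K\mathbf 1_i\mathbf 1_i^\top+O(\varepsilon),\qquad\frac KmPu_{U\setminus D}=K\theta+O(\varepsilon).$$

The second bound now follows from (9).

**Step 3: the remainder.** For a set of any type, all but $o(m)$ indices satisfy

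$$|(Rv)_j|\le\max\{\varepsilon,1-\|p_j\|_\infty\}.\tag{11}$$

To see this, take $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$. Let $W$ consist of at most $m$ indices with $\|p_j\|_\infty\ge1-t$ and $|(Rv)_j|>t/2$. By (5), (10) and Lemma 6(3),

$$\tfrac t2\sqrt{|W|}\le O(\varepsilon)\,t\sqrt{|W|}+o(\sqrt m).$$

For small $\varepsilon$, this forces $|W|=o(m)$. Using, for each $j$, the smallest listed $t\ge1-\|p_j\|_\infty$ proves (11). Call $j$ *ordinary* at the current iteration if it is regular and satisfies (11).

**Step 4: one iteration.** Let $D$ have type $i$, and call $i'=\pi(i)$ the leading row. Put $h=|\varphi_{i'}|$. By (10), $h\ge1/\mu\ge20$, and all other coordinates of $\varphi$ are at most $\mu h$ in magnitude. For an ordinary $j$, with $\beta=|p_{i'j}|$,

$$|w_j-(1-\delta)u_j|\le h\big(\beta+\mu(1+\delta-\beta)\big)+\max\{\varepsilon,1-\beta\}.\tag{12}$$

In particular, $|w_j|\le2h$ for ordinary $j\notin V$.

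By Lemma 14, at least $m'$ ordinary indices outside $D$ have $p_j=\mathbf 1_{i'}+o(1)$, and hence $|w_j|\ge h-2\varepsilon$. So every member of $D'$ has $|z_j|\ge\eta(h-2\varepsilon)$. We draw three conclusions from (7) and (12).

**(a)** *Every ordinary $j\in V$ belongs to $D'$.* It has $|z_j|\ge\eta_0((1-\delta)\Lambda-2h)$, while ordinary indices outside $V$ have $|z_j|\le3\eta_1h$. For large $\Lambda$, at most $|V|+o(m)<m'$ indices can rank as high as $j$.

**(b)** *An ordinary $j\notin V$ that enters belongs to $Z_{i'}$.* Entering requires $|w_j|\ge h-2\varepsilon$. On $U_0$, we have $|w_j|\le5\mu h\le h/4$. If $j\notin U$ and $\beta<1-\varepsilon$, then

$$|w_j|\le h-(1-\beta)\big((1-\mu)h-1\big)+o(1)\le h-18\varepsilon+o(1).$$

**(c)** *An ordinary $j\notin V$ that stays, meaning $j\in D\cap D'$, has $|p_{i'j}|>\eta_0/2$.* Staying requires $|w_j|\ge(1-\delta)\eta_0(h-2\varepsilon)\ge15\mu h$, whereas (12) gives $|w_j|\le(\beta+4\mu)h$.

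**Step 5: exceptions do not accumulate.** Suppose $D_0,\dots,D_t$ have types $0,\pi(0),\pi^2(0),\dots$. The leading rows then run cyclically through $[q]$. Discard all indices that were not ordinary at one of the last $q$ iterations, including $D_t\to D_{t+1}$. Also discard the members of $D_0$ with $\|p_j\|_\infty>\eta_0/2$. In total, $o(m)$ indices are discarded.

Let $j\in D_{t+1}\setminus V$ be a remaining index, and suppose it stayed at the last iteration. It cannot have stayed at each of the last $q$ iterations, since (c) would give $\|p_j\|_1>q\eta_0/2\ge2$. By (c) and the discarding rule, it cannot have stayed ever since $D_0$ either.

So $j$ entered during the last $q$ iterations and stayed at the next one. By (b), all its coordinates outside the leading row at entry are at most $\varepsilon+\delta<\eta_0/2$. This contradicts (c) at the next iteration.

Hence $j$ entered at the last iteration, and (b) applies to it. Together with (a), this shows that $D_{t+1}$ has the next type. The induction is complete.

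**Large steps.** For $\mathcal I=[3,\infty)$, take $\eta_0=1$, $q=2$, $G=I$, $V=\emptyset$ and $m'=m$, with the same formulas for $\mu,\lambda,\theta$ and $\varphi^i$. As $K\to\infty$, we have $\varphi^1/K\to\theta_0\mathbf 1_2$ and $\varphi^2/K\to\theta_0\lambda\mathbf 1_1$. So Steps 2 and 3 and conclusion (b) apply unchanged. No ordinary index can stay, because $2h/(1-\delta)<3(h-2\varepsilon)$. Thus each set of type $i$ is followed by one of type $\pi(i)$. ∎

### A.3 Proof of Theorem 3

*Proof.* Part 1 follows from Lemmas 5 and 9, starting at $S^0=L$.

For part 2, take $u$ from Lemma 9, using $[\min(\eta_0,1),3]$ or $[3,\infty)$ according to the value of $\eta$. First consider the auxiliary signal $\mathbf 1_L$. We claim that, almost surely, the numbers $|z_j|$ are distinct at every support $T\not\supset L$ with $|T|\le s$.

Each $z_j^2-z_{j'}^2$ is a rational function of $A$, so it suffices to find one matrix with no ties. Choose orthonormal columns $A_j$, $j\in T$, and a unit vector $a$ orthogonal to them. Set $A_i=\tau_ia$ for $i\notin T$, and add $\sum_{j\in T}\tau_jA_j$ to one column indexed by $L\setminus T$. Then

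$$z_j=(\mathbf 1_L)_j+\tau_j\quad(j\in T),\qquad z_i=\eta\tau_i\sum_{l\in L\setminus T}\tau_l\quad(i\notin T).$$

These have distinct magnitudes for generic $\tau$, which proves the claim.

There are finitely many $T$. For large $\Lambda_0$, the runs on $\mathbf 1_L$ and on $\Lambda_0\mathbf 1_L+u$ therefore have the same supports up to and including the first one that contains $L$. If there is no such support, the latter run fails, and we set $D_0=\emptyset$. Otherwise, write that support as $L\cup D_0$.

The set $D_0$ is determined by the auxiliary run, so it is invariant under permutations of the rows of $A$. So is the event $\mathcal E$ that all columns have norm at most $2$, which has high probability by Lemma 13(4). Exchangeability of the rows gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\in D_0}\|p_j\|^2\Big]=\frac q{Q_*^2}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\in D_0}\|A_j\|^2\Big]\le\frac{4qm'}{Q_*^2}.$$

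By Markov's inequality, $D_0$ is neutral with high probability. Lemmas 5 and 9 finish the proof. ∎

### A.4 Proof of Corollary 4

*Proof.* Sufficiency is Theorem 1. For necessity, we first use a standard packing argument. Running a robust algorithm on $y=Ax$ shows that $\|x-x'\|\le13\|A(x-x')\|$ for all $s$-sparse $x,x'$.

With high probability, at least $d/2$ columns have norm at most $2$. Among them, there are at least $(d/(8s))^{s/2}$ sets of size $s$ with pairwise intersections smaller than $s/2$ [7, Lemma 10.12]. Averaging over signs gives, on each set, a sign vector $x$ with $\|Ax\|\le2\sqrt s$. The images are $\sqrt s/13$-separated, so there are at most $53^n$ of them. Thus robustness requires $n\ge c_1s\log(d/s)$.

If this inequality holds and $n\le cn^*(r)$ with $c\le c_1/2$, then $s=o(n)$ and $n\le2c\,rQ(r)^2$. For small $c$, Theorem 2 excludes robustness. ∎

## B Technical Lemmas

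**Lemma 11** (Theorem 3.1 in [12]). *Let $X_1,\dots,X_n\in\mathbb R^k$ be i.i.d. with $\mathbb EX_1X_1^\top=I$ and $\mathbb E\langle X_1,v\rangle^4\le\kappa^2\|v\|^4$ for all $v$, where $\kappa>1$. With probability at least $1-2\exp(-t)$, the least eigenvalue of $n^{-1}\sum_iX_iX_i^\top$ is at least $1-7\kappa\sqrt{(k+2t)/n}$.*

**Lemma 12** (Corollary 3.12 in [3], applied to the symmetric dilation). *Let $X$ be an $n\times N$ matrix with independent symmetric entries, bounded by $M_1$ and of variance at most $\tau$. With probability at least $1-1/(n+N)$,*

$$\|X\|\le C\sqrt{(n+N)\tau}+CM_1\sqrt{\log(n+N)}.$$

**Lemma 13.** *Suppose $s=o(n)$. Take a non-random set of $N$ columns of $A$, possibly with a bounded number of rows deleted. Let $1\le k\le\min(N,n)$, and let $h\ge1+\log(N/k)$ with $h\to\infty$. Each of the following holds for this submatrix with high probability.*

1. *$\rho_k^-\ge1-C\sqrt{kh/n}-o(1)$.*
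2. *If $N=o(n)$, all singular values are $1+o(1)$.*
3. *Under (T1), $\rho_k^+\le1+C\sqrt{kh/n}+Ckh^{2/\alpha}/n+o(1)$.*
4. *If $k=o(d)$, then $\sqrt{\rho_k^+}\le1+C\sqrt{kQ(k)^2/n}+o(1)$.*

*Proof.* Part 1 follows from Lemma 11 with $t=2kh$ and a union bound over at most $\exp(kh)$ supports.

For the upper bounds, write the submatrix as $A'+A''$, according to whether $|\xi_{ij}|\le M$, where $M\to\infty$. With high probability, all $|\xi_{ij}|$ are at most $M_1$, where $M_1=b(3\log d)^{1/\alpha}$ under (T1) and $M_1=(nd)^{1/\nu}\log d$ under (T2). In both cases $M_1^2\log d=o(n)$. Lemma 12, applied to the entries of magnitude in $(M,M_1]$, yields

$$\|A''\|\le C\sqrt{N\tau/n}+o(1),\qquad\tau=\mathbb E\,\xi^2\mathbf 1\{|\xi|>M\}.\tag{13}$$

Let $\sigma$ be the sub-Gaussian norm of $\xi\mathbf 1\{|\xi|\le M\}$. Let $X$ be the inner product of a fixed unit vector with a row of $\sqrt nA'$. Its sub-Gaussian norm is $O(\sigma)$. By Khintchine's and Minkowski's inequalities, a fixed moment of $X$ of order above four is bounded. Hölder's inequality therefore gives, for $|\lambda|\le c/\sigma^2$,

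$$\mathbb E\exp(\lambda X^2)\le1+\lambda\mathbb EX^2+\lambda^2\mathbb E\big[X^4\exp(|\lambda|X^2)\big]\le\exp\big(\lambda\mathbb EX^2+C\lambda^2\big).$$

By Chernoff's bound, the average of $n$ copies of $X^2$ is within $C(\sqrt{t/n}+\sigma^2t/n)$ of $\mathbb EX^2\le1$, except with probability $2\exp(-t)$. Take $t=5kh$, and use a $1/4$-net on each support, with at most $\exp(4kh)$ points in total. We obtain

$$\sqrt{\rho_k^+}\le\Big(1+C\sqrt{\frac{kh}n}+C\frac{\sigma^2kh}n\Big)^{1/2}+C\sqrt{\frac{N\tau}n}+o(1).$$

For part 2, take $k=N$, let $h$ and $M$ grow slowly, and also use part 1.

For part 3, take $M=b(4h)^{1/\alpha}$. The tail condition gives $\sigma^2\le CM^{2-\alpha}\le Ch^{2/\alpha-1}$ and $\tau\le\exp(-2h)$, so $N\tau/n=o(1)$.

For part 4, take $h=1+\log(d/k)$, which is $O(Q(k)^2)$. Under (T1), use part 3. Under (T2), take $M=Q(k)$. Then $\sigma^2\le CM^2/\log M\le CM^2/h$ and $N\tau\le CdM^{2-\nu}\le CkM^2$. ∎

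**Lemma 14.** *In the setting of Section 3, if $\delta\to0$ slowly enough, the following hold with high probability.*

*Under (T1), any fixed $\theta\in\mathbb R^q$ with $\sum_i|\theta_i|^\alpha\le1$ is within $\delta$ of at least $3m'$ of the $p_j$. Moreover,*

$$\sum_j\|p_j\|_1^2\,\mathbf 1\{\|p_j\|_1>1+\delta\}=o(m).$$

*Under (T2), for any fixed $t>0$, any $i\ne i'$ and either sign,*

$$\#\{j:\pm p_{ij}\ge t\}=\big(\tfrac12t^{-\nu}+o(1)\big)m,$$

$$\sum_{j:|p_{ij}|\ge t}p_{ij}^2=\Big(\frac{\nu\,t^{2-\nu}}{\nu-2}+o(1)\Big)m,\qquad\sum_{j:|p_{ij}|\ge t}p_{i'j}^2=o(m).$$

*Proof.* There are $(1+o(1))m\exp(\ell)$ independent vectors $p_j$.

Under (T1), any fixed neighborhood of $\theta$ has probability at least $\exp(-(\sum_i|\theta_i|^\alpha+o(1))\ell)$. If $\sum_i|\theta_i|^\alpha<1$, the expected count divided by $m$ tends to infinity, and binomial concentration applies. Boundary points follow by approximation from inside.

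For the second assertion, fix $\epsilon>0$ and choose $a<1$ with $a(1+\epsilon)^\alpha>1$. The variable $(1+\xi^2)\exp(a|\xi/b|^\alpha)$ is integrable. Since $\|p_j\|_1^\alpha\le\sum_i|p_{ij}|^\alpha$,

$$\mathbb E\sum_j\|p_j\|_1^2\,\mathbf 1\{\|p_j\|_1>1+\epsilon\}\le O(d)\exp\big(-(a(1+\epsilon)^\alpha-o(1))\ell\big)=o(m).$$

Apply Markov's inequality, and let $\epsilon$ and the neighborhood radii decrease slowly.

Under (T2), the tail condition gives the stated means for the count and the first sum. Both have variance $O(m)$ because $\nu>4$, so Chebyshev's inequality applies. By independence of the rows, the last sum has mean $O(m/Q_*^2)=o(m)$. ∎
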